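# On the Optimality of Partially Asynchronous Gradient Projection among Stationary Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng proved that the partially asynchronous gradient projection algorithm converges linearly, provided that its steps are very short. We ask whether momentum, or any other time-invariant linear use of past gradients, can do better. Consider $n$ processors, an asynchronism bound $B\ge2$, and smooth strongly convex costs with condition number $\kappa\ge2$. When every processor updates at every time, we show that the best worst-case convergence ratio among all such methods with scalar coefficients is

$$1-\frac{2+o(1)}{(\kappa-1)(B-1)\sqrt n}\qquad(n\to\infty),$$

and that gradient projection attains it. When the update times are also adversarial, the best ratio is $1-\Theta(1/(\kappa B^2\sqrt n))$ for $n\ge4$ and $\kappa\ge36$, and gradient projection attains this order. We also give lower bounds for preconditioned stationary methods on any fixed positive definite quadratic, and for methods with time-varying coefficients whose iteration counters need not start together.

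**KEY WORDS.** Partially asynchronous computation, gradient projection, momentum, lower bound, Schwarz lemma.

## 1. Introduction

Consider minimizing a smooth function $f$ over a product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$ of closed convex sets. In the partially asynchronous gradient projection algorithm of Bertsekas and Tsitsiklis [BeT89, Sec. 7.5], a descendant of chaotic relaxation [ChM69], processor $i$ takes projected gradient steps in the $i$-th block. Each processor acts at least once in any $B$ time units, using data less than $B$ units old.

Tseng [Tse91] proved that this algorithm converges linearly under an error bound and a separation condition, both of which hold for smooth strongly convex costs. His $B$-step ratio is $1-c\gamma$ for sufficiently small stepsizes $\gamma$. His descent estimate already restricts $\gamma$ to the order $1/(LB\sqrt n)$, where $L$ is the Lipschitz constant of $\nabla f$, and he identifies the short steps as a weakness of the result. The same order appears in the later analysis of Zhou et al. [ZYD17].

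In synchronous computation, momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. Momentum methods have also been developed for randomly selected blocks with sufficiently small delays [HFY18] and for delayed full gradients [GRA26]. On the negative side, Arjevani, Shamir and Srebro [ASS20] show that a common delay $\tau$ forces span methods to use order $\tau\sqrt\kappa$ iterations. Other negative results concern particular algorithms. Cheung, Cole and Tao [CCT18] determine how much parallelism stochastic coordinate descent tolerates. Chow, Frommer and Szyld [CFS21] find that asynchronous convergence theory does not cover the optimal synchronous parameters of second-order Richardson iteration. To our knowledge, the best rate attainable with momentum in the model of [Tse91] has not been determined.

We determine it for *stationary methods*, in which each processor applies a fixed linear filter, of unlimited memory, to the partial gradients it computes. When all processors update at every time, no such method improves on gradient projection even in the leading constant as $n\to\infty$. Under general schedules, with $n\ge4$ and $\kappa\ge36$, none improves on it by more than an absolute constant factor. For this class, the time per digit of accuracy is therefore of order $\kappa B^2\sqrt n$, against the lower bound of order $B\sqrt\kappa$ given by a common delay.

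The main ingredient is a family of convex costs on which stale data add to the gradient an arbitrary *complex* multiple of the recent displacement, of modulus up to about $(L-\mu)\sqrt n/4$. Here $\mu$ is the modulus of strong convexity. A method that tolerates all these multiples has a bounded transfer function, and the Schwarz lemma then limits its speed. This last step is the classical argument of robust control [KhT85]. It was applied to synchronous optimization in [LeS20] and [UPS23]; see also [ASS16] for lower bounds on stationary methods.

Section 2 describes the algorithms and states the main results. Section 3 treats the case where all processors update at every time, and Section 4 the general case. Section 5 gives two extensions, and Section 6 constructs the hard costs.

## 2. Algorithm Description and Main Results

Fix $n$, $B\ge2$ and $0<\mu<L$, and write

$$D=B-1,\qquad \kappa=L/\mu .$$

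Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on a Euclidean space split into $n$ blocks of any finite dimensions. We write $x^*$ for the minimizer over $\mathcal X$ and $\mathbf 1$ for a vector of ones.

A *schedule* consists of sets $T^i\subseteq\{0,1,\dots\}$ of update times and nonnegative integers $\tau^i_j(t)$. At time $t\in T^i$, processor $i$ sees the vector

$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big).$$

All schedules satisfy the following condition from [Tse91].

**Partial Asynchronism Assumption.** Each $T^i$ meets every set of $B$ consecutive times, and $t-D\le\tau^i_j(t)\le t$ for all $i$, $j$ and $t\in T^i$.

We call a schedule *lockstep* if every $T^i$ contains all times, so that delays are the only source of asynchronism. We put $x(t)=x(0)$ for $t<0$. In all methods below, $x_i(t+1)=x_i(t)$ when $t\notin T^i$.

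The *gradient projection algorithm* starts from $x(0)\in\mathcal X$ and sets

$$x_i(t+1)=[x_i(t)-\gamma\nabla_if(x^i(t))]_i^+,\qquad t\in T^i, \tag{2.1}$$

where $[\cdot]^+_i$ is the projection onto $\mathcal X_i$.

For the lower bounds, unconstrained problems suffice. A *stationary method* is given by an arbitrary real sequence $h_1,h_2,\dots$, which may depend on $n,B,\mu,L$. If $t_0<t_1<\cdots$ are the elements of $T^i$, it sets

$$x_i(t_k+1)=x_i(0)-\sum_{l=0}^{k}h_{k+1-l}\,\nabla_if(x^i(t_l)). \tag{2.2}$$

The choice $h_k=\gamma$ gives (2.1). The heavy ball method has $h_k=\gamma(1+\beta+\dots+\beta^{k-1})$. Nesterov's constant-parameter method, written in its extrapolated points, has $h_k=\gamma(1+\beta+\dots+\beta^k)$. Every linear recursion with constant scalar coefficients that stays at $x(0)$ when the gradients vanish has the form (2.2).

The *ratio* of a run is $\limsup_t\|x(t)-x^*\|^{1/t}$. For a stationary method, let $\rho_{\rm all}$ be the supremum of the ratio over all $f\in\mathcal F$, initial points and schedules. Let $\rho_{\rm lock}$ be the same supremum over lockstep schedules.

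We first need an explicit form of Tseng's rate. Put

$$W=\tfrac14(L-\mu)\sqrt n,\qquad \bar\gamma=\frac1{(W+3L)D},\qquad \alpha(t)=f(x(t))-f(x^*).$$

**Proposition 2.1.** Let $f\in\mathcal F$ and let $\{x(t)\}$ be generated by (2.1), with arbitrary closed convex sets $\mathcal X_i$.

(a) If the schedule is lockstep and $0<\gamma\le\bar\gamma$, then $\alpha(t)\le(1+\gamma\mu)^{-t}\alpha(0)$.

(b) For any schedule, if $0<\gamma\le\bar\gamma/2$, then $\alpha(t)\le2\big(1+\gamma\mu/(16B)\big)^{-t}\alpha(0)$.

Since $\alpha(t)\ge\frac\mu2\|x(t)-x^*\|^2$, the stepsize $\bar\gamma$ achieves

$$\rho_{\rm lock}\le\Big(1+\frac{4}{\big((\kappa-1)\sqrt n+12\kappa\big)D}\Big)^{-1/2}. \tag{2.3}$$

Our main result is a converse of the same form.

**Proposition 2.2.** Let $p$ be a prime with $37\le p\le n$. Every stationary method satisfies

$$\rho_{\rm lock}\ge\Big(1+\frac{4}{(\kappa-1)(\sqrt p-4)D}\Big)^{-1/2}. \tag{2.4}$$

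The largest prime $p\le n$ satisfies $p/n\to1$. Hence (2.3) and (2.4) give

$$\inf_{\{h_k\}}\rho_{\rm lock}=1-\frac{2+o(1)}{(\kappa-1)(B-1)\sqrt n}$$

as $n\to\infty$, uniformly in $\kappa\ge2$ and $B\ge2$. Arbitrary update times cost a second factor of $B$.

**Proposition 2.3.** Let $N$ be a power of $4$ with $4\le N\le n$, and let $\kappa>4$. Every stationary method satisfies

$$\rho_{\rm all}^{\,B(B-1)}\ge1-\frac{16}{(\kappa-4)(\sqrt N-1)}.$$

This holds even if only quadratic costs with one variable per processor are admitted.

The largest admissible $N$ has $\sqrt N-1\ge\sqrt n/4$. Thus $1-\rho_{\rm all}\le288/(\kappa B^2\sqrt n)$ whenever $n\ge4$ and $\kappa\ge36$. Proposition 2.1(b), with $\gamma=\bar\gamma/2$, matches this up to an absolute constant.

The schedules used for Propositions 2.2 and 2.3 do not depend on the method. Each link has a constant delay, either $0$ or $D$, and each processor sees the current value of its own block.

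## 3. Proofs for the Lockstep Case

We start with the upper bound. Write $s(t)=x(t+1)-x(t)$. The following lemma and the estimate (3.1) hold for all schedules.

**Lemma 3.1.** Let $f\in\mathcal F$ and $t'\le t''$. Suppose each block $y^i_j$ of the vectors $y^1,\dots,y^n$ equals $x_j(\tau)$ for some $\tau\in[t',t'']$. Then

$$\Big(\sum_i\|\nabla_if(y^i)-\nabla_if(x(t''))\|^2\Big)^{1/2}\le(W+L)\sigma,\qquad\text{where }\sigma=\sum_{k=t'}^{t''-1}\|s(k)\|.$$

**Proof.** Let $c=\frac12(x(t')+x(t''))$. For $\tau\in[t',t'']$ we have $x_j(\tau)-c_j=\frac12\sum_{k=t'}^{t''-1}\pm s_j(k)$. By Minkowski's inequality, any vector assembled from such blocks lies within $\sigma/2$ of $c$. This applies to each $y^i$, to $x(t'')$, and to $\hat y=(y^1_1,\dots,y^n_n)$.

The map $\nabla f-\mu I$ is $1/(L-\mu)$-cocoercive, so $G=\nabla f-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz. Now

$$\nabla_if(y^i)-\nabla_if(c)=G_i(y^i)-G_i(c)+\tfrac{L+\mu}2(\hat y_i-c_i).$$

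The vector with these blocks has norm at most $\sqrt n\,\frac{L-\mu}2\frac\sigma2+\frac{L\sigma}2$. Adding $\|\nabla f(c)-\nabla f(x(t''))\|\le L\sigma/2$ proves the lemma. ■

Put $x^i(t)=x(t)$ for $t\notin T^i$, and define $e_i(t)=\nabla_if(x^i(t))-\nabla_if(x(t+1))$. Lemma 3.1 gives

$$\|e(t)\|\le L\|s(t)\|+(W+L)\sum_{k=t-D}^{t-1}\|s(k)\|.$$

If $1\le q\le1+\bar\gamma\mu$, then $q^{D/2}\le1+\mu/(W+3L)$, and so $L+(W+L)Dq^{D/2}\le1/\bar\gamma$. Minkowski's inequality then yields, for every $\bar t$,

$$\sum_{t=0}^{\bar t-1}q^t\|e(t)\|^2\le\bar\gamma^{-2}\sum_{t=0}^{\bar t-1}q^t\|s(t)\|^2. \tag{3.1}$$

**Proof of Proposition 2.1(a).** Let $F$ be the sum of $f$ and the indicator function of $\mathcal X$. By (2.1), $v=-s(t)/\gamma-e(t)$ is a subgradient of $F$ at $x(t+1)$. Hence

$$\alpha(t)-\alpha(t+1)\ge-\langle v,s(t)\rangle=\frac\gamma2\|v\|^2+\frac1{2\gamma}\|s(t)\|^2-\frac\gamma2\|e(t)\|^2.$$

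Strong convexity gives $\|v\|^2\ge2\mu\alpha(t+1)$. With $q=1+\gamma\mu$, we obtain

$$\alpha(t)-q\alpha(t+1)\ge\frac1{2\gamma}\big(\|s(t)\|^2-\gamma^2\|e(t)\|^2\big).$$

Multiply by $q^t$ and sum over $0\le t<\bar t$. The left side telescopes to $\alpha(0)-q^{\bar t}\alpha(\bar t)$, and the right side is nonnegative by (3.1). ■

We turn to the lower bound. Fix a stationary method. For $\lambda>0$ and $w\in\mathbb C$, define the *test sequence* $\xi=\xi_{\lambda,w}$ by $\xi(t)=1$ for $t\le0$ and

$$\xi(t)=1-\sum_{l=0}^{t-1}h_{t-l}\Big(\lambda\xi(l)+w\big(\xi(l)-\xi(l-D)\big)\Big),\qquad t\ge1. \tag{3.2}$$

Its ratio is $\limsup_t|\xi(t)|^{1/t}$. Define the power series

$$Q_{\lambda,w}(z)=\frac1\lambda\sum_{t\ge1}\big(\xi(t-1)-\xi(t)\big)z^t,\qquad Q=Q_{\mu,0}.$$

**Lemma 3.2.** Let $R>1$, and suppose $\xi_{\mu,0}$ and $\xi_{\lambda,w}$ have ratios at most $1/R$. Then $Q$ is holomorphic on $|z|<R$, with $Q(0)=0$ and $Q(1)=1/\mu$, and

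$$1+\big(\lambda-\mu+w(1-z^D)\big)Q(z)\ne0\qquad\text{for }|z|<R.$$

**Proof.** Both $Q$ and $Q_{\lambda,w}$ converge on the disc, and the series for $Q(1)$ telescopes to $1/\mu$.

Consider the formal series $K=\sum_{k\ge1}h_kz^k$ and $U=\sum_{t\ge1}(\xi(t)-1)z^t$. Equation (3.2) reads

$$U=-K\Big(\frac\lambda{1-z}+\big(\lambda+w(1-z^D)\big)U\Big).$$

Since $\lambda Q_{\lambda,w}=-(1-z)U$ and $K(0)=0$, it follows that

$$Q_{\lambda,w}=\frac K{1+(\lambda+w(1-z^D))K}=\frac Q{1+dQ},\qquad d=\lambda-\mu+w(1-z^D).$$

Thus $(1+dQ)(1-dQ_{\lambda,w})=1$ as formal series. Both factors converge on $|z|<R$, so neither vanishes there. ■

The next lemma shows that a whole disc of test sequences arises from actual runs. It is proved in Section 6.

**Lemma 3.3.** Let $p\ge37$ be prime and let $V=\frac14(L-\mu)(\sqrt p-4)$. Give each of $p$ processors a block $\mathbb R^2=\mathbb C$. There is a lockstep schedule with the following property. For every complex $w$ with $|w|\le V$, there is a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient and minimizer $0$ on which every stationary method, started at $\mathbf 1$, generates $x(t)=\xi_{\mu,w}(t)\mathbf 1$.

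[Whenever an example uses fewer than $n$ processors, each remaining processor gets a separate term $\frac\mu2x_i^2$ and starts at $0$.]

**Proof of Proposition 2.2.** We may assume $\rho_{\rm lock}<1$. Take any $R>1$ with $R\rho_{\rm lock}<1$, and set

$$\Phi(z)=V(1-z^D)Q(z).$$

By Lemmas 3.2 and 3.3, $1+(w/V)\Phi(z)\ne0$ whenever $|z|<R$ and $|w|\le V$. Therefore $|\Phi|<1$ on $|z|<R$. Also $\Phi(0)=\Phi(1)=0$ and $\Phi'(1)=-VD/\mu$.

The function

$$b(z)=\frac{z(z-1)}{R^2-z} \tag{3.3}$$

has modulus one on $|z|=R$, and its only zeros are simple zeros at $0$ and $1$. The maximum principle gives $|\Phi/b|\le1$ on the disc. At $z=1$ this says

$$\frac{VD}\mu\le b'(1)=\frac1{R^2-1}.$$

Thus $R^2\le1+\mu/(VD)$ for every admissible $R$, which is (2.4). ■

## 4. Proofs for the General Case

**Proof of Proposition 2.1(b).** The projection property gives $\langle\nabla_if(x^i(t)),s_i(t)\rangle\le-\|s_i(t)\|^2/\gamma$. By convexity,

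$$\alpha(t)-\alpha(t+1)\ge-\langle\nabla f(x(t+1)),s(t)\rangle\ge\|s(t)\|^2/\gamma-\|e(t)\|\,\|s(t)\|.$$

Let $1\le q\le1+\bar\gamma\mu$ and $\Sigma=\sum_{t=0}^{\bar t-1}q^t\|s(t)\|^2$. From (3.1) and $\gamma\le\bar\gamma/2$,

$$\sum_{t=0}^{\bar t-1}q^t\big(\alpha(t)-\alpha(t+1)\big)\ge\frac\Sigma{2\gamma}. \tag{4.1}$$

The case $q=1$ shows that $\alpha(t)\le\alpha(0)$ for all $t$.

For $t\ge D$, let $t^i\in[t-D,t]$ be the last update time of processor $i$ up to $t$. The vector with blocks

$$v_i=-s_i(t^i)/\gamma-\nabla_if(x^i(t^i))+\nabla_if(x(t+1))$$

is a subgradient of $F$ at $x(t+1)$. Put $\beta(t)=\sum_{k=t-2D}^t\|s(k)\|^2$. Lemma 3.1 on the interval $[t-2D,t+1]$ gives

$$\|v\|\le\Big(\frac1\gamma+(W+L)\sqrt{2D+1}\Big)\sqrt{\beta(t)}\le\frac2\gamma\sqrt{\beta(t)}.$$

Hence $\alpha(t+1)\le2\beta(t)/(\mu\gamma^2)$. Now take $q=1+\gamma\mu/(16B)$. Since $q^{2D}\le2$,

$$(q-1)\sum_{t=D}^{\bar t-1}q^t\alpha(t+1)\le(q-1)\frac{2}{\mu\gamma^2}\,4B\,\Sigma=\frac\Sigma{2\gamma}.$$

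The corresponding terms with $t<D$ total at most $(q^D-1)\alpha(0)$. Subtracting both groups of terms from (4.1) gives

$$\alpha(0)-q^{\bar t}\alpha(\bar t)\ge-(q^D-1)\alpha(0).$$

Since $q^D\le2$, the claim follows. ■

For the lower bound we use a quadratic example. Let $M_4$ be the $4\times4$ matrix with $-1$ on the antidiagonal and $+1$ elsewhere. Let $M$ be its Kronecker power of order $N$. Then $M$ is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $M^2=NI$ and $M\mathbf 1=\sqrt N\,\mathbf 1$. Put

$$P=\frac{L-\mu}2\Big(I-\frac M{\sqrt N}\Big),\qquad V'=\tfrac14(L-\mu)(\sqrt N-1).$$

The eigenvalues of $P$ are $0$ and $L-\mu$. Each row of $M$ has $(N-\sqrt N)/2$ negative entries, so

$$P\mathbf 1=0,\qquad\sum_{j:\,M_{ij}=-1}P_{ij}=V'\quad\text{for all }i. \tag{4.2}$$

The proof compares two schedules. Fast convergence when updates are rare forces $Q$ to be large at a certain point. Stability when updates are frequent forces it to be small there.

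**Proof of Proposition 2.3.** Let $\rho$ be the supremum of the ratio over the quadratic costs in question. We may assume $\rho<1$. Take any $R>1$ with $R\rho^B<1$.

First let $f=\frac\lambda2\|x\|^2$ with $\lambda\in[\mu,L]$. Let all processors update at times $0,B,2B,\dots$ without delays, starting from $\mathbf 1$. Then $x(kB)=\xi_{\lambda,0}(k)\mathbf 1$, so $\xi_{\lambda,0}$ has ratio at most $\rho^B$.

By Lemma 3.2, $1+(\lambda-\mu)Q$ has no zero in $|z|<R$ for any $\lambda\in[\mu,L]$. Thus $1+(L-\mu)Q$ omits $(-\infty,0]$. Its principal square root $S$ is holomorphic, has positive real part, is real on the real axis, and satisfies $S(1)=\sqrt\kappa$. Harnack's inequality gives, for $0\le a\le1$,

$$S(a)\ge\frac{(R+a)(R-1)}{(R-a)(R+1)}\,S(1).$$

At $a=1/R$ the factor equals $(R^2+1)/(R+1)^2\ge\frac12$. Therefore

$$(L-\mu)\,Q(1/R)\ge\kappa/4-1. \tag{4.3}$$

Next let $f=\frac12x^T(\mu I+P)x$, with a lockstep schedule in which processor $i$ reads $x_j$ with delay $D$ if $M_{ij}=-1$ and without delay otherwise. By (4.2) and induction, the run from $\mathbf 1$ is $x(t)=\xi_{\mu,-V'}(t)\mathbf 1$. Its ratio is less than one. By Lemma 3.2, the real function $1-V'(1-z^D)Q(z)$ has no zero on $[0,1]$. It equals $1$ at $z=0$, so it is positive at $z=1/R$. Together with (4.3), this gives

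$$1-R^{-D}<\frac{16}{(\kappa-4)(\sqrt N-1)}.$$

Let $1/R$ decrease to $\rho^B$. ■

## 5. Extensions

Tseng [Tse91, Sec. 5] suggests bringing the mixed second derivatives of $f$ into the analysis. They also yield a lower bound for each individual quadratic, valid under arbitrary preconditioning.

Let $f$ have a constant positive definite $n\times n$ Hessian $H$, with one variable per processor. Under lockstep schedules, consider

$$x(t)=x(0)-\sum_{l=0}^{t-1}h_{t-l}\,g(l),\qquad g_i(l)=\nabla_if(x^i(l)), \tag{5.1}$$

where the $h_k$ are now arbitrary real matrices that may depend on $H$. For example, $h_k=\gamma H^{-1}$ gives the damped Newton method. We write $\operatorname{spr}$ for the spectral radius.

**Proposition 5.1.** Let $0<\rho<1$. Suppose that, for some $C$, the method (5.1) satisfies $\|x(t)-x^*\|\le C\rho^t\|x(0)-x^*\|$ for all $t$, all $x(0)$ and all lockstep schedules with $\tau^i_i(t)=t$. Let $E$ be obtained from $H$ by replacing the diagonal, and any other chosen entries, by zeros. Then

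$$(\rho^{-2}-1)\,(B-1)\operatorname{spr}(H^{-1}E)\le4 .$$

**Proof.** Assume $x^*=0$, put $R=1/\rho$, and fix $\theta\in[0,1]$. Independently at each time, with probability $\theta$, delay by $D$ all reads $(i,j)$ with $E_{ij}\ne0$. All other reads are current. The choice at time $t$ is independent of $x(0),\dots,x(t)$. Hence the mean $\bar x(t)$ obeys (5.1) with

$$g(t)=H\bar x(t)-\theta E\big(\bar x(t)-\bar x(t-D)\big),$$

and it inherits the assumed bound. With $K=\sum_kh_kz^k$, the calculation of Lemma 3.2 gives

$$\sum_{t\ge1}\big(\bar x(t-1)-\bar x(t)\big)z^t=Q_\theta(z)Hx(0),\qquad Q_\theta=\big(I+KH-\theta(1-z^D)KE\big)^{-1}K.$$

Since $x(0)$ is arbitrary, $Q_\theta$ is holomorphic on $|z|<R$, with $Q_\theta(0)=0$ and $Q_\theta(1)=H^{-1}$.

Let $\Phi=(1-z^D)Q_0E$. Then $(I-\theta\Phi)Q_\theta=Q_0$, so

$$(I-\theta\Phi)\big(I+\theta(1-z^D)Q_\theta E\big)=I .$$

As this holds for all $\theta\in[0,1]$, the matrix $\Phi(z)$ has no eigenvalue in $[1,\infty)$.

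The function $\psi(v)=(1-\sqrt{1-v})/(1+\sqrt{1-v})$ maps $\mathbb C\setminus[1,\infty)$ into the unit disc, with $\psi(0)=0$ and $\psi'(0)=\frac14$. By the holomorphic functional calculus, $\Psi=\psi(\Phi)$ is holomorphic and has spectral radius less than one. It vanishes at $0$ and $1$, and $\Psi'(1)=-\frac D4H^{-1}E$.

We finish with a form of the Schwarz lemma for the spectral radius (cf. [Glo74]). With $b$ as in (3.3), each function $\operatorname{tr}(\Psi^k)/b^k$ is holomorphic and, by the maximum principle, bounded by $n$. Hence

$$|\operatorname{tr}\Psi'(1)^k|\le n(R^2-1)^{-k}.$$

Since $\operatorname{spr}A=\limsup_k|\operatorname{tr}A^k|^{1/k}$ for every square matrix $A$, the result follows. ■

For example, take $H$ nondiagonal and $E=H-\operatorname{diag}H$. Let $\nu\in(0,1)$ be the least eigenvalue of $(\operatorname{diag}H)^{-1}H$. Then $H^{-1}E$ has the eigenvalue $1-1/\nu$, so

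$$\ln(1/\rho)\le\frac{2\nu}{(1-\nu)(B-1)}.$$

For a $2\times2$ Hessian with equal diagonal entries and eigenvalues $\mu$ and $L$, the right side is $4/((\kappa-1)(B-1))$. Thus two processors and a delay of one step already rule out a $\sqrt\kappa$ rate for (5.1).

If $H$ is irreducible with nonpositive off-diagonal entries, the Jacobi map contracts a weighted maximum norm by the factor $1-\nu$, by the Perron–Frobenius theorem. Under the schedules of Proposition 5.1, Jacobi iteration therefore achieves $\rho=(1-\nu)^{1/B}$. On every such matrix, no method (5.1) improves this value of $\ln(1/\rho)$ by more than a factor $4/(1-\nu)$.

Stationarity cannot simply be deleted from Proposition 2.2. Under a lockstep schedule, processors that count from a common start can move once every $B$ steps, obtain exact gradients, and run a synchronous accelerated method. Our last result limits what time-varying coefficients can do without a common start.

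Let $h_{k,l}$, $0\le l<k$, be arbitrary real numbers. Processor $i$ has a counter that starts at some $k_i\ge0$ and increases by one at each update. Let $g_i^l$ be the partial gradient it computes at counter value $l$. When its counter reaches $k$, its block is

$$x_i(0)-\sum_{l=k_i}^{k-1}h_{k,l}\,g_i^l. \tag{5.2}$$

This includes predetermined stepsize sequences, restarts and waiting periods.

**Proposition 5.2.** Let $C\ge1$ and $0<\rho<1$. Suppose (5.2) satisfies $\alpha(t)\le C^2\rho^{2t}\alpha(0)$ for all $t$, quadratics in $\mathcal F$, initial points, schedules and initial counters. Let $N\ge4$ be a power of $4$ with $2N\le n$ and $(\kappa-1)(\sqrt N-1)\ge192C$. Then

$$\ln(1/\rho)\le\frac{128\,C\ln(2C)}{(\kappa-1)(\sqrt N-1)B(B-1)}.$$

**Proof.** Put $J_0=\ln(2C)/(B\ln(1/\rho))$ and $J=\lceil J_0\rceil$. Apply the hypothesis to $\frac\mu2\|x\|^2$ with one update every $B$ steps and no delays. It shows that a scalar variable started at $1$, from any counter, has modulus at most $\frac12$ after $J$ or more updates.

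Suppose a scalar variable starts at $0$ with counter $k_0$ and reads the gradient $\mu x+d_l$ at counter $l$. Its value at counter $k$ is $-\sum_{l=k_0}^{k-1}Q_{k,l}d_l$, where $(Q_{k,l})=(I+\mu h)^{-1}h$. This matrix does not depend on $k_0$, because $h$ is strictly lower triangular. Taking $d_l=\mu$ describes the displacement of a variable started at $1$. With $k=2J+D$ and $k_0=k-J$, we get

$$\sum_{l=J+D}^{k-1}|Q_{k,l}|\ge\frac1{2\mu}. \tag{5.3}$$

Now use two groups of $N$ processors in lockstep, with minimizer $0$, initial point $(\mathbf 1,0)$ and Hessian

$$\mu I+\tfrac12\begin{pmatrix}P&P\\P&P\end{pmatrix}.$$

The first group starts from counter $0$, and the second from a counter $k_0\in\{0,\dots,k-1\}$. Only reads of the first group by the second are delayed. At each time we delay by $D$ either all such reads $(i,j)$ with $M_{ij}=-1$, or all those with $M_{ij}=1$.

By (4.2), the iterates have the form $(\xi(t)\mathbf 1,\eta(t)\mathbf 1)$. The first group reads $\mu\xi(t)$. The second reads $\mu\eta(t)\pm\frac12V'\Delta(t)$, where $\Delta(t)=\xi(t-D)-\xi(t)$ and the sign is ours to choose. Moreover,

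$$\sum_{t=0}^{J+D-1}\Delta(t)=D-\sum_{t=J}^{J+D-1}\xi(t)\ge\frac D2. \tag{5.4}$$

The hypothesis implies $|\eta(t)|\le C$. For each $k_0$, suitable signs therefore give

$$C\ge|\eta(k-k_0)|=\frac{V'}2\sum_{l=k_0}^{k-1}|Q_{k,l}|\,|\Delta(l-k_0)|.$$

Summing over $k_0$ and using (5.3) and (5.4) yields $(2J+D)C\ge V'D/(8\mu)$. Put $\Lambda=V'/(8\mu C)$, which is at least $6$. Then

$$2J_0\ge\Lambda D-D-2\ge\Lambda D/2,$$

which is the stated bound. ■

Gradient projection satisfies the convergence hypothesis with $C=\sqrt2$, by Proposition 2.1(b). So for a fixed prefactor $C\ge\sqrt2$, its rate has the optimal order in this class as well.

Our results do not determine the best constant under general schedules. They also do not cover nonlinear methods, methods that use time stamps, or time-varying methods that rely on a common starting counter.

## 6. Proof of Lemma 3.3

Index the processors by the residues modulo $p$, and let $\chi$ be the Legendre symbol. Processor $i$ reads block $j$ with delay $D$ if $\chi(j-i)=-1$, and without delay otherwise. This is Paley's sign pattern [Pal33].

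Let $\delta^i$ be the $i$-th unit vector, and define real vectors

$$y^i=(\chi(j-i))_j,\qquad r^i=\sqrt p\,(\delta^i-\mathbf 1/p).$$

They are orthogonal to $\mathbf 1$. By direct calculation and the standard character sum,

$$y^i\cdot y^k=r^i\cdot r^k=\begin{cases}p-1,&i=k,\\-1,&i\ne k,\end{cases}\qquad r^i\cdot y^k=\sqrt p\,\chi(i-k).$$

Put $u^i=y^i+r^i/\sqrt p$ and $v^i=r^i-y^i/\sqrt p$. Then

$$\|u^i\|^2=\|v^i\|^2=p-1/p,\qquad u^i\cdot v^i=0, \tag{6.1}$$

and, for $i\ne k$,

$$|u^i\cdot u^k|,\ |v^i\cdot v^k|\le3+1/p,\qquad|u^i\cdot v^k|\le\sqrt p+1/\sqrt p. \tag{6.2}$$

The indicator vector of the blocks that processor $i$ reads without delay is $\frac12(\mathbf 1+y^i+\delta^i)$. Consequently, if $x(\tau)=\xi(\tau)\mathbf 1$ for all $\tau\le t$, then

$$x^i(t)\in\mathbb C\mathbf 1+\tfrac12\big(\xi(t)-\xi(t-D)\big)u^i. \tag{6.3}$$

We now construct a convex function whose gradient is complex linear on each subspace $\mathbb C\mathbf 1+\mathbb Cu^i$. As in smooth convex interpolation [THG17], we prescribe the gradients through the conjugate.

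Fix $\omega\in\mathbb C$ with $|\omega|\le1-2/\sqrt p$. Let $A$ be the matrix with columns $a^i=\frac12(u^i+\omega v^i)$. With $^*$ denoting the conjugate transpose, put

$$\Gamma_{ki}=(a^k)^*(u^i-a^i)=\tfrac14(u^k+\bar\omega v^k)^T(u^i-\omega v^i).$$

By (6.1), every $\Gamma_{ii}$ equals the real number

$$\theta=\tfrac14(1-|\omega|^2)(p-1/p)\ge\tfrac14(4\sqrt p-5).$$

By (6.2) and $\sqrt p>6$,

$$|\Gamma_{ki}|\le\tfrac14(2\sqrt p+7)\le\theta\qquad(k\ne i). \tag{6.4}$$

Regard $\mathbb C^p$ as a real Euclidean space with inner product $\operatorname{Re}(y^*x)$, and define

$$\phi(x)=\max_{c\in\mathbb C^p}\Big\{\operatorname{Re}\big((Ac)^*x\big)-\tfrac12\|Ac\|^2-\tfrac\theta2\|c\|_1^2\Big\},\qquad\|c\|_1=\sum_k|c_k|.$$

This is the conjugate of the closed, proper, $1$-strongly convex function

$$y\mapsto\tfrac12\|y\|^2+\min\big\{\tfrac\theta2\|c\|_1^2:Ac=y\big\}.$$

Hence $\phi$ is convex, its gradient is $1$-Lipschitz, and $\nabla\phi(x)=Ac$ for any maximizer $c$. A vector $c$ is a maximizer exactly when

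$$A^*(x-Ac)\in\theta\|c\|_1\,\partial\|\cdot\|_1(c). \tag{6.5}$$

Take $x=\zeta\mathbf 1+\eta u^i$ and $c=\eta\delta^i$, with $\zeta,\eta\in\mathbb C$. Since $A^*\mathbf 1=0$, the $k$-th entry of $A^*(x-Ac)$ is $\eta\Gamma_{ki}$. This equals $\theta\eta$ for $k=i$, and by (6.4) it has modulus at most $\theta|\eta|$ otherwise. So (6.5) holds, and

$$\nabla\phi(\zeta\mathbf 1+\eta u^i)=\eta a^i. \tag{6.6}$$

Finally, set $f=\frac\mu2\|x\|^2+(L-\mu)\phi$. It is $\mu$-strongly convex, has $L$-Lipschitz gradient, and is minimized at $0$. The $i$-th entry of $a^i$ is $\frac12(1-1/p)(1+\omega\sqrt p)$. Each processor reads its own block without delay, so (6.3) and (6.6) give

$$\nabla_if(x^i(t))=\mu\xi(t)+w\big(\xi(t)-\xi(t-D)\big),\qquad w=\tfrac14(L-\mu)(1-1/p)(1+\omega\sqrt p).$$

This value does not depend on $i$. By induction, the run from $\mathbf 1$ is $x(t)=\xi_{\mu,w}(t)\mathbf 1$.

As $\omega$ varies, $1+\omega\sqrt p$ covers the closed disc of radius $\sqrt p-3$ about the origin. Since $(1-1/p)(\sqrt p-3)\ge\sqrt p-4$, every $w$ with $|w|\le V$ is obtained. ■

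## References

[ASS16] Arjevani, Y., Shalev-Shwartz, S., and Shamir, O., On Lower and Upper Bounds in Smooth and Strongly Convex Optimization, *J. Mach. Learn. Res.*, 17 (2016).

[ASS20] Arjevani, Y., Shamir, O., and Srebro, N., A Tight Convergence Analysis for Stochastic Gradient Descent with Delayed Updates, *Proc. Algorithmic Learning Theory* (2020).

[BeT89] Bertsekas, D. P., and Tsitsiklis, J. N., *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall (1989).

[CCT18] Cheung, Y. K., Cole, R., and Tao, Y., Parallel Stochastic Asynchronous Coordinate Descent: Tight Bounds on the Possible Parallelism, arXiv:1811.05087 (2018).

[CFS21] Chow, E., Frommer, A., and Szyld, D. B., Asynchronous Richardson Iterations: Theory and Practice, *Numer. Algorithms*, 87 (2021).

[ChM69] Chazan, D., and Miranker, W., Chaotic Relaxation, *Linear Algebra Appl.*, 2 (1969), 199–222.

[Glo74] Globevnik, J., Schwarz's Lemma for the Spectral Radius, *Rev. Roumaine Math. Pures Appl.*, 19 (1974).

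[GRA26] Gürbüzbalaban, M., Rafi, M. H., Aybat, N. S., and Bajwa, W. U., DREAM: Delay-Resistant Acceleration with Momentum, arXiv:2610.37444 (2026).

[HFY18] Hannah, R., Feng, F., and Yin, W., A2BCD: An Asynchronous Accelerated Block Coordinate Descent Algorithm with Optimal Complexity, arXiv:1803.05578 (2018).

[KhT85] Khargonekar, P. P., and Tannenbaum, A., Non-Euclidian Metrics and the Robust Stabilization of Systems with Parameter Uncertainty, *IEEE Trans. Automat. Control*, 30 (1985).

[LeS20] Lessard, L., and Seiler, P., Direct Synthesis of Iterative Algorithms with Bounds on Achievable Worst-Case Convergence Rate, *Proc. American Control Conference* (2020).

[Pal33] Paley, R. E. A. C., On Orthogonal Matrices, *J. Math. and Phys.*, 12 (1933).

[THG17] Taylor, A. B., Hendrickx, J. M., and Glineur, F., Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods, *Math. Program.*, 161 (2017).

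[Tse91] Tseng, P., On the Rate of Convergence of a Partially Asynchronous Gradient Projection Algorithm, *SIAM J. Optim.*, 1 (1991); MIT Report LIDS-P-1989 (1990).

[UPS23] Ugrinovskii, V., Petersen, I. R., and Shames, I., A Robust Control Approach to Asymptotic Optimality of the Heavy Ball Method for Optimization of Quadratic Functions, *Automatica*, 155 (2023).

[ZYD17] Zhou, Y., Yu, Y., Dai, W., Liang, Y., and Xing, E. P., Distributed Proximal Gradient Algorithm for Partially Asynchronous Computer Clusters, arXiv:1704.03540 (2017).
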